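# Interior superconvergence and boundary focusing in kernel-based bilinear Koopman surrogates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the true size of the residual of the bilinear Koopman surrogate whose lifted state consists of all $d$ canonical features of a Wendland kernel of smoothness $s$. The system is smooth, the noise-free data are quasi-uniform with fill distance $h$, and $h$ and the sampling period $\Delta t$ are small. If the support radius of the kernel exceeds the diameter of the domain, we prove a proportional error bound on interior subsets whose projection term is $\Delta t\,h^{2s}$ in place of the known $\sqrt d\,h^{s-1/2}$. If, in addition, the drift is sampled exactly and has a nonzero linearization, this is the exact order of the best state constant, and the data determine that constant up to a relative error $O(d^{-1/2})$. The condition on the support cannot be dropped. On a ball whose radius equals the support radius, in odd dimension $n\ge3$, the best constant for the drift $-x$ is at least of order $\Delta t\sqrt d\,h^s$, because the kernel focuses the boundary onto the equilibrium.

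## I. INTRODUCTION

Koopman-based controller design replaces a nonlinear system by a bilinear model with a residual. Closed-loop guarantees typically require a *proportional* bound on this residual, that is, a bound that is linear in the norms of the state and the input [2]. Building on [3], [4], Strässer, Schaller, Berberich, Worthmann, and Allgöwer [1] derived a deterministic bound of this type for a surrogate based on kernel extended dynamic mode decomposition (kEDMD). Their lifted state contains one kernel feature per data point, and each component of the residual is estimated separately. The resulting projection term is $\sqrt d\,h^{s-1/2}$. For evenly spread data in $\mathbb R^n$, it tends to zero only if $s>(n+1)/2$. This raises the question of how large the residual vector really is, given that every new data point improves the interpolation but also adds a component.

The estimates in [3], [4], and the more recent proportional estimates in [5], have the order available for an arbitrary observable in the native space. Computable error bounds in Hilbert space norms are developed in [6]. These results do not identify the best proportional constant. In approximation theory, doubled orders are known for functions that satisfy hidden boundary conditions [9], [10], which the propagated features need not satisfy. Interior superconvergence without such conditions is discussed in [9, Sec. 6] through the decay of the kernel, an argument that yields no rate when the kernel is wider than the domain. The limited smoothness of Wendland functions at the edge of their support is studied in [11].

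In this paper, we show that the answer depends on the support radius. We consider smooth systems, quasi-uniform noise-free data, and states in a compact subset of the interior of the domain. For a kernel wider than the domain, the factor $\sqrt d$ disappears from the projection term, and the order rises from $s-\frac12$ to $2s$ (Theorem 2). For an exactly sampled drift with nonzero linearization, this order is sharp, and the best state constant can be computed asymptotically from the training data (Theorem 3). On a ball whose radius equals the support radius, in odd dimension $n\geq 3$, the factor $\sqrt d$ is really present, even for the drift $-x$ (Theorem 5).

The proof of the upper bound borrows from energy estimates for Lagrange functions [12] and from interior estimates for Galerkin methods [13]. The computable constant compares a lifted prediction with a re-lifted state, as in reprojection methods [7] and in the consistency residual of [8]. The focusing behind the lower bound resembles the Pinsky phenomenon in Fourier inversion [14].

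## II. PRELIMINARIES

This section fixes the system and the data (Section II-A), the kernel (Section II-B), and the surrogate (Section II-C).

### A. Problem setting

Let
$$\dot x=f_c(x)+G_c(x)u,\qquad f_c(0)=0,$$
where $f_c$ and $G_c=[g_{c1}\ \cdots\ g_{cm}]$ are of class $C^\infty$. The sets $\mathbb X\subset\mathbb R^n$ and $\mathbb U\subset\mathbb R^m$ are compact convex neighborhoods of the origin. We estimate errors on a fixed compact neighborhood $\mathbb X_0\subset\operatorname{int}\mathbb X$ of the origin.

We write $F(x,u)$ for the state reached from $x$ after time $\Delta t$ under the constant input $u$, and we set $F_0=F(\cdot,0)$. For small $\Delta t$, only the dynamics near $\mathbb X$ matter, so we take $f_c$ and $G_c$ to be compactly supported.

The nodes $\mathcal X=\{x_j\}_{j=1}^d\subset\mathbb X$ include $x_1=0$ and have fill distance $h=\max_{x\in\mathbb X}\min_j\|x-x_j\|$. At each node, the successors $F(x_j,u_{jl})$ are known for $d_j$ inputs $u_{jl}\in\mathbb U$. Let $\bar U_j$ be the matrix with columns $(1,u_{jl}^\top)^\top$.

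**Assumption 1.** For fixed $q\in(0,1]$ and $C_U>0$, we have $\|x_i-x_j\|\ge qh$ for $i\ne j$, and each $\bar U_j$ has full row rank with $\sqrt{d_j}\le C_U\,\sigma_{\min}(\bar U_j)$.

In particular, $d\asymp h^{-n}$. The positive constants $c,C,h_0,\Delta t_0$ and those hidden in $\asymp$ may depend on the system, $n$, $s$, $\mathbb X$, $\mathbb X_0$, $\mathbb U$, $q$, and $C_U$. They depend neither on the particular data nor on $\Delta t$.

### B. Reproducing kernel Hilbert space

Fix an integer $s\ge1$ and put
$$\sigma=s+\tfrac12,\qquad \tau=\sigma+\tfrac n2 .$$
The Wendland function is $\Theta(x)=\theta(\|x\|)$, where $\theta(0)=1$ and $\theta$ is a multiple of
$$I^s(1-r)_+^{\lfloor n/2\rfloor+s+1},\qquad (Iv)(r)=\int_r^\infty t\,v(t)\,dt .$$
On $[0,1]$, $\theta$ is a polynomial whose lowest odd term is a positive multiple of $(-1)^{s+1}r^{2s+1}$. The support radius is one. Any other support radius corresponds to rescaling the state.

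By [15, Thm. 10.35], $\hat\Theta(\xi)\asymp(1+\|\xi\|)^{-2\tau}$. Hence the native space is $H^\tau(\mathbb R^n)$ with an equivalent norm. We write $\|\cdot\|_t$ for the norm of $H^t(\mathbb R^n)$ and $\|\cdot\|$ for the Euclidean norm.

Let $\Phi(x)=(\Theta(x-x_j))_{j=1}^d$ and $K_{\mathcal X}=[\Phi(x_1)\ \cdots\ \Phi(x_d)]$. With $\ell(x)=K_{\mathcal X}^{-1}\Phi(x)$, the kernel interpolant of $\psi$ is $P\psi=\sum_j\psi(x_j)\ell_j$.

### C. Bilinear kEDMD surrogate

We use the construction of [1]. Regressing the successors of $x_j$ on $\bar U_j$ gives $[\hat f_j\ \hat G_j]$, and $\hat f_1$ is set to zero. Let $\hat g_{ij}$ be the sum of $\hat f_j$ and the $i$th column of $\hat G_j$. Define
$$A=[\Phi(\hat f_1)\ \cdots\ \Phi(\hat f_d)]K_{\mathcal X}^{-1},\qquad B_i=[\Phi(\hat g_{i1})\ \cdots\ \Phi(\hat g_{id})]K_{\mathcal X}^{-1}-A,$$
and $B_0=[B_1\Phi(0)\ \cdots\ B_m\Phi(0)]$. For the lifted state $\Psi=\Phi-\Phi(0)$, the residual $r$ is defined by
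$$\Psi(F(x,u))=A\Psi(x)+B_0u+\sum_{i=1}^m u_iB_i\Psi(x)+r(x,u).$$
Since $A\Phi(0)=\Phi(0)$, it equals
$$r(x,u)=\Phi(F(x,u))-A\Phi(x)-\sum_{i=1}^m u_iB_i\Phi(x).\tag{1}$$

The expansion $F(x,u)=F_0(x)+\Delta t\,G_c(x)u+O(\Delta t^2\|u\|)$ and Assumption 1 give
$$\varepsilon_f:=\max_j\|\hat f_j-F_0(x_j)\|\le C\Delta t^2,\qquad \|\hat G_j-\Delta t\,G_c(x_j)\|\le C\Delta t^2.\tag{2}$$
We say that the drift is *sampled exactly* if $\varepsilon_f=0$. This holds for every system if each node is probed with $m+1$ inputs, one of which is zero. For linear systems, it holds for all admissible probing inputs.

## III. THE SIZE OF THE RESIDUAL

Section III-A treats kernels that are wider than the domain, and Section III-B treats the unit ball. Both concern the number
$$c^\star=\sup_{x\in\mathbb X_0\setminus\{0\}}\frac{\|r(x,0)\|}{\|x\|}.$$
Every bound $\|r(x,u)\|\le\tilde c_x\|x\|+\tilde c_u\|u\|$ on $\mathbb X_0\times\mathbb U$ has $\tilde c_x\ge c^\star$.

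### A. Superconvergence for wide kernels

**Theorem 2.** *Suppose Assumption 1 holds and $\operatorname{diam}\mathbb X<1$. There are $C,h_0,\Delta t_0>0$ such that, for $h\le h_0$, $\Delta t\le\Delta t_0$, and $(x,u)\in\mathbb X_0\times\mathbb U$,*
$$\|r(x,u)\|\le C\Big(\Delta t\,h^{2s}+\sqrt d\,\frac{\varepsilon_f}{h}\Big)\|x\|+C\Big(\Delta t\,h^{2s}+\sqrt d\,\Delta t^2\Big)\|u\|.\tag{3}$$

*Proof.* See Appendix B. ∎

No relation between $h$ and $\Delta t$ is required. The state constant of [1, Thm. 5] consists of terms of order $\sqrt d\,h^{s-1/2}$ and $\sqrt d\,\Delta t^2\|K_{\mathcal X}^{-1}\|$. Theorem 2 replaces the first by $\Delta t\,h^{2s}$. It replaces the second by at most $\sqrt d\,\Delta t^2/h$, and removes it if the drift is sampled exactly. In that case the state term cannot be improved.

**Theorem 3.** *In the setting of Theorem 2, suppose that $\varepsilon_f=0$ and $Df_c(0)\ne0$. Then, for sufficiently small $h_0$ and $\Delta t_0$,*
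$$c\,\Delta t\,h^{2s}\le c^\star\le C\,\Delta t\,h^{2s}.\tag{4}$$
*Moreover, the quantities*
$$\hat F(x)=x+\sum_{j=1}^d\ell_j(x)(\hat f_j-x_j),\qquad \hat c=\sup_{x\in\mathbb X_0\setminus\{0\}}\frac{\|\Phi(\hat F(x))-A\Phi(x)\|}{\|x\|},$$
*which depend only on the training data, satisfy*
$$|\hat c/c^\star-1|\le Cd^{-1/2}.\tag{5}$$

*Proof.* See Appendix B. ∎

Thus, to leading order, the drift residual is a known function. It is caused by the singularities of the features at their centers, and the contribution of the unknown dynamics between the nodes is smaller by a factor $d^{-1/2}$. Computing $\hat c$ requires no validation data and no bounds on derivatives of $f_c$. The constant in (5) does depend on such bounds.

**Remark 4.** A robust design in the lifted space compares $r$ with $\|\Psi(x)\|$, and the change of the state in one step is of order $\Delta t$. Since $\|\Psi(x)\|\asymp\sqrt d\,\|x\|$ by Appendix A, the relative error
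$$\gamma=\sup_{x\in\mathbb X_0\setminus\{0\}}\frac{\|r(x,0)\|}{\Delta t\,\|\Psi(x)\|}$$
satisfies $\gamma\asymp d^{-1/2-2s/n}$ under the assumptions of Theorem 3. The decay is faster than $d^{-1/2}$ in every dimension, already for $s=1$. The constants do depend on $n$.

### B. Boundary focusing on the unit ball

One might expect interior estimates to improve as the boundary moves away from the equilibrium. The next result shows that the opposite can happen.

**Theorem 5.** *Let $n\ge3$ be odd, let $\mathbb X$ be the closed unit ball, and consider $\dot x=-x+Bu$ with any constant matrix $B$. There are $c,C,h_0,\Delta t_0>0$ such that, for $\Delta t\le\Delta t_0$ and all data that satisfy Assumption 1 with $h\le h_0$,*
$$c\,\Delta t\,\sqrt d\,h^{s}\le c^\star\le C\,\Delta t\,\sqrt d\,h^{s-1/2}.\tag{6}$$
*The lower bound is attained at a state with $\|x\|\le Ch$.*

*Proof.* See Appendix C. ∎

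The interpolant of a smooth function can have large coefficients near the boundary. Each of the corresponding kernel translates has finite smoothness on the unit sphere around its center, and all these spheres pass close to the origin. Their effects add up there. Consequently, neither shrinking $\mathbb X_0$ nor choosing other quasi-uniform nodes helps. We obtain $\gamma\ge c\,d^{-s/n}$, and $c^\star/\Delta t$ diverges as $d\to\infty$ whenever $n>2s$.

**Remark 6.** The proofs give the same contrast for Wendland interpolation on quasi-uniform nodes. If $\operatorname{diam}\mathbb X<1$, then $\max_{\mathbb X_0}|\psi-P\psi|=O(h^{2s+n+1})$ for every $\psi\in C^\infty(\mathbb R^n)$, with no boundary conditions; see (11) and (15). On the unit ball in odd dimension $n\ge3$, there is a smooth $\psi$ for which this error is at least $ch^{s+1}$; see (27).

## IV. EXAMPLE

Consider $\dot x=-x+Bu$ on the unit ball of $\mathbb R^3$ and the kernel $(1-r/R)_+^4(4r/R+1)$, which has $s=1$ and support radius $R$. For the same data, Theorems 3 and 5 give the following orders as $d\to\infty$.

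| Support radius | $c^\star/\Delta t$ | Relative error $\gamma$ |
|---|---|---|
| $R=1$ | between $d^{1/6}$ and $d^{1/3}$ | between $d^{-1/3}$ and $d^{-1/6}$ |
| fixed $R>2$ | $d^{-2/3}$ | $d^{-7/6}$ |

Reaching $\gamma\le\epsilon$ therefore takes at least of the order of $\epsilon^{-3}$ nodes for $R=1$, and of the order of $\epsilon^{-6/7}$ nodes for $R>2$. The number of nodes is also the dimension of the surrogate. The price of the wider kernel is a dense matrix $K_{\mathcal X}$.

## V. CONCLUSION

For kernels wider than the domain, we bounded the interior residual of the bilinear kEDMD surrogate at a superconvergent order. For an exactly sampled drift with nonzero linearization, the state constant is sharp and asymptotically computable. On the unit ball in odd dimension $n\geq3$, focusing destroys this order. We have not determined the residual up to the boundary, treated other domains of diameter at least one or the unit ball in even dimension, or closed the gap of $h^{1/2}$ in (6).

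## APPENDIX A. AUXILIARY ESTIMATES

Throughout the appendices, $h$ and $\Delta t$ are sufficiently small.

**Part I – Estimates on arbitrary domains.**

*a) Sampling.* For $t>n/2$ and $w\in H^t(\mathbb R^n)$,
$$\|w\|_{L^2(\mathbb X)}\le C\big(h^{n/2}\|w|_{\mathcal X}\|+h^t\|w\|_t\big),\tag{7}$$
$$h^{n/2}\|w|_{\mathcal X}\|\le C\big(\|w\|_0+h^t\|w\|_t\big).\tag{8}$$
Here (7) is the sampling inequality of [16], and (8) is the rescaled Sobolev embedding on separated points. If $w\in H^\tau$ vanishes on $\mathcal X$, then (7), interpolation of norms, and [15, Thm. 11.17] give
$$\|w\|_{H^t(\mathbb X)}\le Ch^{\tau-t}\|w\|_\tau,\qquad \|\partial^\beta w\|_{L^\infty(\mathbb X)}\le Ch^{\sigma-|\beta|}\|w\|_\tau\tag{9}$$
for $0\le t\le\tau$ and $|\beta|\le s$.

Fix a smooth $\eta$ with $\eta(0)=1$ and support in $\{\|y\|<q/2\}$. For $\alpha\in\mathbb R^d$, put $w_\alpha=\sum_j\alpha_j\eta((\cdot-x_j)/h)$. The supports are disjoint, so for $t\ge0$
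$$\|w_\alpha\|_t\le Ch^{n/2-t}\|\alpha\|,\qquad \|\alpha\|\le Ch^{-\sigma}\Big\|\sum_j\alpha_j\delta_{x_j}\Big\|_{-\tau}.\tag{10}$$
The second bound follows from the first by testing with $w_\alpha$.

We also use the following fact.

**(D)** Let $t\geq0$. If $\nu\in H^{-t}$ is supported in a compact convex neighborhood of the origin on which $w\in H^t$ vanishes, then $\langle\nu,w\rangle=0$.

Indeed, $w(\cdot/\lambda)$ vanishes near the support of $\nu$ for $\lambda>1$ and tends to $w$ as $\lambda\downarrow1$.

*b) The error functional.* For $x\in\mathbb X$, define
$$\mu_x=\delta_x-\sum_j\ell_j(x)\delta_{x_j},\qquad p(x)=\|\mu_x\|_{-\tau}.$$
Then $\langle\mu_x,\psi\rangle=(\psi-P\psi)(x)$, and $\Theta*\mu_x$ vanishes on $\mathcal X$. Since $P$ is an orthogonal projection in the native space, the gradient bound in (9) and $0\in\mathcal X$ give
$$p(x)\le Ch^{\sigma-1}\min\{h,\|x\|\}.\tag{11}$$

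We call $S=\mathrm{id}+\Delta t\,b$ *admissible* if $b$ and each of its derivatives are bounded independently of the data and of $\Delta t$. Let $S_\#$ denote the push-forward of measures, and set
$$R_S=\Theta*S_\#\mu_x,\qquad \rho_S(x)=R_S|_{\mathcal X}=\Phi(S(x))-\sum_j\ell_j(x)\Phi(S(x_j)).$$
We have $\rho_{\mathrm{id}}=0$. The map $F_0$ is admissible, and $r(x,0)=\rho_{F_0}(x)$ if $\varepsilon_f=0$.

For admissible $S_0,S_1$ with fields $b_0,b_1$, put $S_\lambda=(1-\lambda)S_0+\lambda S_1$. Then
$$\langle S_{1\#}\mu_x-S_{0\#}\mu_x,w\rangle=\Delta t\int_0^1\big\langle(b_1-b_0)\mu_x,(\nabla w)\circ S_\lambda\big\rangle\,d\lambda .$$
The $S_\lambda$ are diffeomorphisms, and composition with them is uniformly bounded on each Sobolev space. By duality,
$$\|R_{S_1}-R_{S_0}\|_t\le C\Delta t\,\|(b_1-b_0)\mu_x\|_{t+1-2\tau},\qquad t\in\{0,\tau-1\}.\tag{12}$$

*c) Size of the lifted state.* Write $x=tv\in\mathbb X$ with $t\geq 0$ and $\|v\|=1$. Then $\Psi(x)_j=tQ(x_j)$, where $Q(y)=\int_0^1v^\top\nabla\Theta(\lambda tv-y)\,d\lambda$. This function is continuous in $(t,v)$, and it is uniformly bounded and Lipschitz in $y$. It does not vanish identically on $\mathbb X$: take $y=0$ if $t>0$, and a small multiple of $v$ if $t=0$. By compactness, $|Q|\ge c$ on the intersection of $\mathbb X$ with some ball of fixed radius centered in $\mathbb X$. This set contains at least $cd$ nodes, so $\|\Psi(x)\|\asymp\sqrt d\,\|x\|$.

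**Part II – Removing the edge of the kernel.** Suppose $\operatorname{diam}\mathbb X<D<1$. We construct an even, compactly supported $\tilde\Theta$ that equals $\Theta$ for $\|x\|\le D$ and whose Fourier transform $a$ satisfies
$$a(\xi)\ge c(1+\|\xi\|)^{-2\tau},\qquad|\partial^\beta a(\xi)|\le C_\beta(1+\|\xi\|)^{-2\tau-|\beta|}\quad\text{for all }\beta.\tag{13}$$

Let $\zeta$ be a smooth radial cutoff, supported in the open unit ball and equal to one for $\|x\|\le(1+D)/2$. Away from the origin, the Fourier transform of $(-1)^{k+1}\|x\|^{2k+1}$ is a positive multiple of $\|\xi\|^{-n-2k-1}$. Since $\theta$ is a polynomial with the lowest odd term given in Section II-B, $\widehat{\zeta\Theta}$ satisfies the upper bounds in (13) everywhere and the lower bound outside some ball.

Choose a smooth, even probability density $\varpi$ with small support and $\hat\varpi\ge0$. Set
$$\tilde\Theta=\zeta\Theta+\varpi*\big((1-\zeta)\Theta\big),\qquad\text{so that}\qquad a=\hat\varpi\,\hat\Theta+(1-\hat\varpi)\,\widehat{\zeta\Theta}.$$
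The difference $a-\widehat{\zeta\Theta}$ is a Schwartz function, which gives the upper bounds. Outside the ball, $a$ is a convex combination of two functions that satisfy the lower bound. Inside it, $a$ is uniformly close to $\hat\Theta>0$ if the support of $\varpi$ is small. This proves (13).

For small $\Delta t$, the surrogate and its residual on $\mathbb X$ involve only distances below $D$. In Part III and Appendix B, we therefore replace $\Theta$ by $\tilde\Theta$ and keep the notation. Part I remains valid. We write $\Lambda$ for the Fourier multiplier with symbol $1/a$.

**Part III – Localization.**

**Lemma 7.** *Suppose Assumption 1 holds and $\operatorname{diam}\mathbb X<1$. Let $x\in\mathbb X_0$ and $\mu^\beta=(\cdot-x)^\beta\mu_x$. Then, for $|\beta|\le1$ and $\psi\in C_c^\infty(\mathbb R^n)$,*
$$\|\mu^\beta\|_{1-2\tau}+h^{\tau-1}\|\mu^\beta\|_{-\tau}\le Ch^{\tau-1+|\beta|}p(x),\tag{14}$$
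$$|(\psi-P\psi)(x)|\le Ch^{\tau+n/2}p(x)\,\|\Lambda\psi\|_{L^\infty},\tag{15}$$
$$|\ell_1(x)|\le C,\qquad\sum_{j\ge2}|\ell_j(x)|\le C\min\{1,\|x\|/h\}.\tag{16}$$

*Proof. a) A weighted energy estimate.* Put $p=p(x)$, $e=\Theta*\mu_x$, and $e^\beta=(\cdot-x)^\beta e$. These functions vanish on $\mathcal X$ and are supported in a fixed ball. The Leibniz rule applied to $\hat\mu_x=\hat e/a$ gives
$$\mu^\beta=\Lambda e^\beta+\sum_{0\ne\beta'\le\beta}\binom{\beta}{\beta'}\Lambda_{\beta'}\,e^{\beta-\beta'}.\tag{17}$$
By (13), $\Lambda_{\beta'}$ is a multiplier of order $2\tau-|\beta'|$.

For $\beta\ne0$, the measure $\mu^\beta$ is supported on $\mathcal X$, so $\langle\mu^\beta,e^\beta\rangle=0$. We pair (17) with $e^\beta$ and use $\langle\Lambda w,w\rangle\ge c\|w\|_\tau^2$ to bound $e^\beta$. Then (17) bounds $\mu^\beta$ as well, and
$$\|e^\beta\|_\tau+\|\mu^\beta\|_{-\tau}\le C\sum_{0\ne\beta'\le\beta}\|e^{\beta-\beta'}\|_{\tau-|\beta'|}.\tag{18}$$

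Fix $\chi\in C_c^\infty(\operatorname{int}\mathbb X)$ equal to one near $\mathbb X_0$, and define
$$E_k=\sum_{|\beta|=k}\big(\|e^\beta\|_\tau+\|\mu^\beta\|_{-\tau}\big),\qquad T=\|(1-\chi)e\|_{\tau-1},\qquad W=\|e\|_{L^1(\mathbb X)}.$$
Note that $E_0\asymp p$. For $j\ge1$, we have
$$\|(1-\chi)e^\beta\|_{\tau-j}\le CT,\qquad\|\chi e^\beta\|_{\tau-j}\le Ch^{\min\{j,\tau\}}E_{|\beta|},\tag{19}$$
where the second bound uses (9). Induction in (18) now yields
$$E_k\le C_k\big(h^{\min\{k,\tau\}}p+T\big).\tag{20}$$

*b) The far field.* Let $J=\tau+n/2$ and $k_0=\lfloor\tau\rfloor>n/2$. The Cauchy–Schwarz inequality with weight $(1+\|\cdot-x\|/h)^{k_0}$, together with (9) and (20), gives
$$W\le Ch^{J}\big(E_0+h^{-k_0}E_{k_0}\big)\le C\big(h^Jp+h^{n/2}T\big).\tag{21}$$
For $j>J$, the embedding $L^1\subset H^{\tau-j}$ gives $\|\chi e^\beta\|_{\tau-j}\le CW$. Hence (18) and (19) also imply
$$E_k\le C_k\Big(h\max_{1\le j\le\min\{J,k\}}E_{k-j}+W+T\Big).$$
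By induction, $E_k\le C_k(h^{k/J}p+W+T)$.

Fix an even $k\ge J^2$. The polynomial $\|\cdot-x\|^k$ is bounded below on the support of $1-\chi$, so we may divide by it there. With (21), we obtain
$$\|(1-\chi)e\|_\tau\le CE_k\le C\big(h^Jp+T\big).\tag{22}$$

We claim that $T\le Ch^Jp$ for small $h$. Otherwise, there are node sets with $h\to0$ and points $x\in\mathbb X_0$ such that $h^Jp/T\to0$. By (21), $e/T\to0$ in $L^1(\mathbb X)$. By (22) and Rellich's theorem, a subsequence of $(1-\chi)e/T$ converges in $H^{\tau-1}$ to some $w\in H^\tau$ with $\|w\|_{\tau-1}=1$.

Thus $e/T\to w$ in $L^1(\mathbb R^n)$, and $w=0$ on $\mathbb X$. The distribution $\Lambda w=\lim\mu_x/T$ belongs to $H^{-\tau}$ and is supported in $\mathbb X$. By (D), $\langle\Lambda w,w\rangle=0$, so $w=0$. This contradiction proves the claim.

*c) Conclusion.* We now have $E_k\le Ch^kp$ for $k\le\tau$, and $\|e\|_{L^1(\mathbb R^n)}\le Ch^Jp$. The latter proves (15), since $\langle\mu_x,\psi\rangle=\int e\,\Lambda\psi$.

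Because $\tau\ge2$, (19) gives $\|e\|_0\le Ch^\tau p$ and $\|e^\beta\|_1\le Ch^{\tau-1+|\beta|}p$ for $|\beta|\le1$. Inserting these bounds into (17) controls the first term of (14). The second term is controlled by $E_{|\beta|}$.

Finally, apply (10) to $\mu^\beta$ with $|\beta|=k_0$. This gives
$$\sum_j\big(\|x_j-x\|/h\big)^{2k_0}\ell_j(x)^2\le C(h^{-\sigma}p)^2.$$
Since $2k_0>n$, the Cauchy–Schwarz inequality and (11) show that the nodes with $\|x_j-x\|\ge qh/2$ contribute at most $C\min\{1,\|x\|/h\}$ to $\sum_j|\ell_j(x)|$. At most one node is closer to $x$. Testing $\mu_x$ with $\eta((\cdot-x_j)/h)$ shows that its coefficient is bounded. If this node is not $x_1$, then $\|x\|\ge qh/2$. This proves (16). ∎

## APPENDIX B. PROOFS OF THEOREMS 2 AND 3

We first prove (3), then the lower bound in (4), and finally (5).

**Part I – Upper bound.** Let $S_0,S_1$ be admissible, let $x\in\mathbb X_0$, and put $v=b_1-b_0$. By Taylor's formula,
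$$v\mu_x=v(x)\mu_x+\sum_{|\beta|=1}v_\beta\,\mu^\beta,$$
where the $v_\beta$ and their derivatives are uniformly bounded. Combining (8) for $t=\tau-1$ with (12) and (14), we obtain
$$\|\rho_{S_1}(x)-\rho_{S_0}(x)\|\le C\Delta t\,h^{\sigma-1}\big(\|b_1(x)-b_0(x)\|+h\big)p(x).\tag{23}$$

Take $S_0=\mathrm{id}$. By (11), every admissible $S$ satisfies $\|\rho_S(x)\|\le C\Delta t\,h^{2s}$. For $F_0=\mathrm{id}+\Delta t\,b$, we have $\|b(x)\|\le C\|x\|$. Since $(\|x\|+h)\min\{h,\|x\|\}\le2h\|x\|$, it follows that
$$\|\rho_{F_0}(x)\|\le C\Delta t\,h^{2s}\|x\|.$$

Put $F_i=F_0+\Delta t\,g_{ci}$. The first two derivatives of $\Phi$ are bounded by $C\sqrt d$. As in [1], a Taylor expansion gives
$$\Phi(F(x,u))=\Phi(F_0(x))+\sum_iu_i\big[\Phi(F_i(x))-\Phi(F_0(x))\big]+O(\sqrt d\,\Delta t^2\|u\|).$$
We insert this into (1) and replace $\hat f_j$ and $\hat g_{ij}$ by $F_0(x_j)$ and $F_i(x_j)$. By (2) and $\hat f_1=F_0(x_1)$,
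$$\Big\|r-\rho_{F_0}-\sum_iu_i(\rho_{F_i}-\rho_{F_0})\Big\|\le C\sqrt d\,\Big(\varepsilon_f\sum_{j\ge2}|\ell_j|+\Delta t^2\|u\|\Big(1+\sum_j|\ell_j|\Big)\Big).$$
Now (16) gives (3), and hence the upper bound in (4).

**Part II – Lower bound.** The inner product $(\nu,\nu')=\langle\nu',\Theta*\nu\rangle$ induces a norm equivalent to $\|\cdot\|_{-\tau}$. Consider a node $x_j\in\mathbb X_0$, a unit vector $v$, and the functional
$$\lambda(\psi)=\partial_v(\psi-P\psi)(x_j).$$
Test $\lambda$ with $y\mapsto h^{-1}v^\top(y-x_j)\,\eta((y-x_j)/h)$, which vanishes on $\mathcal X$. This gives $\|\lambda\|_{-\tau}\ge ch^{\sigma-1}$. Moreover,
$$\|\mu_{x_j+tv}-t\lambda\|_{-\tau}\le Ct\,(t/h)^{1/2}h^{\sigma-1},\qquad 0\le t\le h.$$
For $s=1$, this follows from the embedding $H^\tau\subset C^{1,1/2}$. For $s\ge2$, it follows from (9) for second derivatives. Hence there is a fixed $\epsilon\in(0,1)$ such that
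$$(\mu_{x_j+\epsilon hv},\mu_{x_j+tv})\ge c\,t\,h^{2s},\qquad0\le t\le\epsilon h.\tag{24}$$

We next choose the node. Fix a unit vector $v_0$ with $Df_c(0)v_0\ne0$. Let $\varrho=\epsilon'\min\{1,h/\Delta t\}$ for a small fixed $\epsilon'>0$, and let $x_j$ be a node within distance $h$ of $\varrho v_0$. The ratio $\varrho/h$ tends to infinity as $\max\{h,\Delta t\}\to0$. Since $b(0)=0$ and $b\to f_c$ in $C^1$, we have $\|b(x_j)\|\asymp\varrho$. Put
$$v=-\frac{b(x_j)}{\|b(x_j)\|},\qquad t=\Delta t\,\|b(x_j)\|,\qquad x=x_j+\epsilon hv.$$
For small $\epsilon'$, we have $t\le\epsilon h$, $x_j,x\in\mathbb X_0$, and $\|x\|\asymp\varrho$.

Let $S_0$ be the translation by $\Delta t\,b(x_j)=-tv$. Since $\Theta*\mu_x$ vanishes on $\mathcal X$,
$$\rho_{S_0}(x)_j=(\Theta*\mu_x)(x_j+tv)=(\mu_x,\mu_{x_j+tv}).$$
By (23) and (11), $\|\rho_{F_0}(x)-\rho_{S_0}(x)\|\le C\Delta t\,h^{2s+1}$. With (24), we conclude that
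$$\|r(x,0)\|\ge\Delta t\,h^{2s}(c\varrho-Ch)\ge c'\Delta t\,h^{2s}\|x\|.$$
This proves (4).

**Part III – The computable constant.** We have $\hat F-F_0=\Delta t\,(Pb-b)$. The field $b$ has fixed compact support and uniformly bounded derivatives. Thus (15) and (11) give
$$\|\hat F(x)-F_0(x)\|\le C\Delta t\,h^{2s+n}\|x\|,\qquad x\in\mathbb X_0.$$
In particular, $\hat F(x)$ lies within $C\Delta t$ of $\mathbb X$, so the modification of the kernel does not affect $\hat c$. Since $\Phi$ is $C\sqrt d$-Lipschitz, we obtain $|\hat c-c^\star|\le C\Delta t\,h^{2s+n/2}$. Dividing by the lower bound in (4) proves (5). ∎

## APPENDIX C. PROOF OF THEOREM 5

Here $\Theta$ is the original kernel, $\tau$ is an integer, $\varepsilon_f=0$, and $F_0(x)=e^{-\Delta t}x$ on $\mathbb X$. Put $R=R_{F_0}-R_{\mathrm{id}}$, so that $r(x,0)=R|_{\mathcal X}$. By (12),
$$\|R\|_{\tau-1}\le C\Delta t\,p(x).\tag{25}$$
The embedding $H^{\tau-1}\subset L^\infty$ and (11) give the upper bound in (6).

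The lower bound takes four parts. Parts I and II construct a smooth function whose kernel representation is singular at the origin. Part III shows that its interpolation error is large, and Part IV transfers this to the residual.

**Part I – A one-dimensional problem.** Integrating a radial function over two variables applies $2\pi I$ to its profile. Therefore $\vartheta(t)=\int_{\mathbb R^{n-1}}\Theta(t,y)\,dy$ is a positive multiple of $I^{\tau-1}(1-r)_+^\tau$ at $r=|t|$. Its lowest odd power is $|t|^{2\tau-1}$, and its zeros at $\pm1$ have exact order $2\tau-1$. Hence $\kappa=(-1)^{\tau-1}\vartheta^{(2\tau-2)}$ satisfies
$$-\kappa''=a_0\delta_0+a_1(\delta_1+\delta_{-1})+\kappa_1,\qquad a_1\ne0,$$
where $\kappa_1$ is piecewise polynomial with compact support. The Fourier transform of this identity reads
$$\xi^{2\tau}\hat\vartheta(\xi)=a_0+2a_1\cos\xi+O(|\xi|^{-1}).$$
Since $\hat\vartheta(\xi)\asymp(1+|\xi|)^{-2\tau}$, we conclude that $a_0>2|a_1|$.

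*a) Solvability.* Let $\mathcal D$ be the space of distributions in $H^{-1}(\mathbb R)$ supported in $[-1,1]$. The form $\int\hat\kappa|\hat\nu|^2$ is coercive on $\mathcal D$. Indeed, $\hat\kappa$ is positive for $\xi\neq0$ and comparable to $\xi^{-2}$ for $|\xi|\geq1$, while $\nu\mapsto\hat\nu|_{[-1,1]}$ is compact. By the Lax–Milgram theorem, each $z\in H^1(-1,1)$ equals $\kappa*\nu$ on $[-1,1]$ for a unique $\nu=\nu[z]\in\mathcal D$.

Now let $z\in H^2(-1,1)$. We differentiate twice and use $\kappa_1*\nu\in L^2$. This shows that
$$a_0\nu(t)+a_1\nu(t-1)\qquad\text{and}\qquad a_1\nu(t)+a_0\nu(t-1)$$
belong to $L^2(0,1)$. Hence $\nu$ is square integrable on $(-1,0)$ and on $(0,1)$. An element of $H^{-1}$ supported at a point is a point mass, so
$$\nu[z]=\nu_-\delta_{-1}+\nu_0\delta_0+\nu_+\delta_1+\nu_{\rm ac},\qquad\nu_{\rm ac}\in L^2 .$$
All four parts depend continuously on $z\in H^2$. Since $z''$ has no atom at zero,
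$$a_0\nu_0+a_1(\nu_-+\nu_+)=0 .$$
For even $z$, atoms at the boundary thus force an atom at the center.

*b) The central atom occurs.* We claim that there is an even $\varphi\in C_c^\infty(-1,1)$ such that, for $z=\kappa*\varphi$, the distribution $\nu[tz']$ has $\nu_0\ne0$. Suppose not. Then $\nu[tz']\in L^2$ for all such $\varphi$.

Consider the even distribution $\nu^\#=\nu[t]'-\nu[1]\in H^{-2}$. The $L^2$-function $\kappa*\nu^\#$ vanishes on $(-1,1)$. Also, $\nu^\#\ne0$, because
$$\langle\nu^\#,1\rangle=-\langle\nu[1],\kappa*\nu[1]\rangle<0.$$
By uniqueness in $\mathcal D$, it follows that $\nu^\#\notin H^{-1}$. Since $\nu[t]$ is odd, a) gives
$$\nu^\#\in a_2(\delta_1'-\delta_{-1}')+H^{-1}\quad\text{with }a_2\ne0,$$
and therefore $(t\nu^\#)'\in a_2(\delta_1''+\delta_{-1}'')+H^{-2}$.

The functions $tz'$ and $\kappa*\nu[tz']$ belong to $H^2(\mathbb R)$ and agree on $[-1,1]$. By (D),
$$-\langle\kappa*(t\nu^\#)',\varphi\rangle=\langle\nu^\#,tz'\rangle=\langle\kappa*\nu^\#,\nu[tz']\rangle=0 .$$
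Thus the even distribution $\kappa*(t\nu^\#)'$ vanishes on $(-1,1)$. On that interval, however, its second derivative equals $-2a_1a_2\delta_0''$ modulo $H^{-2}$. This is a contradiction. We fix $\varphi$ and $z$ as in the claim.

**Part II – Lifting to the ball.** Fix a real homogeneous harmonic polynomial $Y\ne0$ of degree $s$. For an even finite measure $\nu$ on $[-1,1]$, let $\mathcal E\nu$ be the distribution on $\mathbb R^n$ with Fourier transform $Y(i\xi)\hat\nu(\|\xi\|)$. By the Paley–Wiener theorem, it is supported in $\mathbb X$.

Since $n-1$ is even and $n-1+2s=2\tau-2$, Fourier inversion in polar coordinates gives
$$(\Theta*\mathcal E\nu)(x)=c_{n,s}\int_{\|\omega\|=1}Y(\omega)\,Z(x^\top\omega)\,d\omega,\qquad Z^{(s)}=\kappa*\nu .$$
The choice of the primitive $Z$ is irrelevant, because $Y$ is orthogonal on the sphere to polynomials of lower degree. For $x\in\mathbb X$, only the values of $\kappa*\nu$ on $[-1,1]$ enter.

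Define
$$\psi_0=\Theta*\mathcal E\varphi,\qquad\psi(x)=\frac{\psi_0(x)-\psi_0(e^{-\Delta t}x)}{\Delta t},\qquad z_{\Delta t}(t)=\frac{z(t)-e^{-s\Delta t}z(e^{-\Delta t}t)}{\Delta t}.$$
The function $\mathcal E\varphi$ is smooth, so each derivative of $\psi$ is bounded uniformly in $\Delta t$. The plane-wave formula shows that
$$\psi=\Theta*\mu\ \text{ on }\mathbb X,\qquad\text{where }\mu=\mathcal E\nu[z_{\Delta t}].$$
As $\Delta t\to0$, we have $z_{\Delta t}\to tz'+sz$ in $H^2(-1,1)$, and $\nu[z]=\varphi$ has no atoms. Hence the four parts of $\nu[z_{\Delta t}]$ are uniformly bounded, and $|\nu_0|\ge c$.

We next show that
$$|\langle\mu,w\rangle|\le C\|w\|_{H^{\tau-1}(\mathbb X)}^{1/2}\|w\|_\tau^{1/2},\qquad w\in H^\tau.\tag{26}$$
There are three contributions.

- We have $\mathcal E\delta_0=Y(\partial)\delta_0$. It satisfies (26) by the Gagliardo–Nirenberg inequality, since $s+n/2=\tau-\frac12$.
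- The Fourier transform of $\mathcal E(\delta_1+\delta_{-1})$ is $2Y(i\xi)\cos\|\xi\|$. By Kirchhoff's formula for the wave equation in odd dimension, this distribution integrates derivatives of order at most $s+\frac{n-1}2=\tau-1$ over $\partial\mathbb X$. The trace inequality $\|v\|_{L^2(\partial\mathbb X)}^2\le C\|v\|_{L^2(\mathbb X)}\|v\|_{H^1(\mathbb X)}$ gives (26).
- By Plancherel's theorem, $\|\mathcal E\nu_{\rm ac}\|_{1-\tau}\le C\|\nu_{\rm ac}\|_{L^2}$. By (D), this part is bounded by $C\|w\|_{H^{\tau-1}(\mathbb X)}$.

**Part III – Interpolation error near the origin.** Write $P\psi=\Theta*\mu_h$ with $\mu_h=\sum_j\alpha_j\delta_{x_j}$.

*a) A large coefficient.* The function $w=\Theta*(\mu-\mu_h)$ vanishes on $\mathcal X$. By (26) and (9),
$$c\|w\|_\tau^2\le\langle\mu-\mu_h,w\rangle=\langle\mu,w\rangle\le Ch^{1/2}\|w\|_\tau .$$
Thus $\|\mu-\mu_h\|_{-\tau}\le Ch^{1/2}$. This gain of half an order is familiar from surface splines [17]. Together with (10) and (26), it gives
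$$\|\alpha\|^2=\langle\mu_h,w_\alpha\rangle\le Ch^{-s}\|\alpha\|,\qquad\text{so}\qquad\|\alpha\|\le Ch^{-s}.$$

Choose $\zeta\in C_c^\infty(\operatorname{int}\mathbb X)$ with $Y(\partial)\zeta(0)=1$, and let $\lambda=Lh<1$. The part of $\mu$ on $\partial\mathbb X$ annihilates $\zeta(\cdot/\lambda)$, and $\|\zeta(\cdot/\lambda)\|_t\le C\lambda^{n/2-t}$ for $t\geq0$. Therefore
$$|\langle\mu_h,\zeta(\cdot/\lambda)\rangle|\ge\lambda^{-s}\big(|\nu_0|-C\lambda^{1/2}-CL^{-1/2}\big).$$
Fix $L$ large. Only boundedly many nodes satisfy $\|x_i\|\le Lh$, so one of them has $|\alpha_i|\ge ch^{-s}$.

*b) Its singularity is not canceled.* Let $M=\tau+s$ be the order of the zero of $\theta$ at one. Since $n\geq3$,
$$M=2s+1+\tfrac{n-1}2>2s+1.$$
For $0<\epsilon\le q/2$, let $[v]$ be the distance of a function $v$ from the polynomials of degree at most $M$, measured in the maximum norm on the ball $\|y-x_i\|\le\epsilon h$. This is a seminorm. As $\|y\|^{2s+1}$ is not a polynomial, scaling gives
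$$[\alpha_i\Theta(\cdot-x_i)]\ge c(\epsilon h)^{2s+1}|\alpha_i|\ge c\,\epsilon^{2s+1}h^{s+1}.$$

At most $Ch^{1-n}$ nodes satisfy $\big|\|x_j-x_i\|-1\big|\le h$. Their kernel translates have bounded derivatives of order $M$ on the ball. By the Cauchy–Schwarz inequality, their total contribution to $[P\psi]$ is at most
$$C(\epsilon h)^Mh^{-(n-1)/2}\|\alpha\|\le C\epsilon^Mh^{s+1}.$$

For each remaining $j\ne i$, the translate is smooth on the ball, and its derivatives of order $M+1$ are bounded by $C\|x_j-x_i\|^{-(n+1)/2}$. Since $\sum_{j\ne i}\|x_j-x_i\|^{-n-1}\le Ch^{-n-1}$, these nodes contribute at most
$$C(\epsilon h)^{M+1}h^{-(n+1)/2}\|\alpha\|\le C\epsilon^{M+1}h^{s+1}.$$

Finally, $[\psi]\le Ch^{M+1}$. Altogether,
$$[\psi-P\psi]\ge\big(c\epsilon^{2s+1}-C\epsilon^M\big)h^{s+1}-Ch^{M+1}.$$
We fix $\epsilon$ small. For small $h$, there is then a point $x\neq0$ with
$$\|x\|\le(L+1)h,\qquad|(\psi-P\psi)(x)|\ge ch^{s+1}.\tag{27}$$

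**Part IV – The residual.** The point $x$ in (27) lies in $\mathbb X_0$ for small $h$, and
$$\int_{\mathbb X}R\,\mathcal E\varphi=\langle\mu_x,\psi_0\circ F_0-\psi_0\rangle=-\Delta t\,(\psi-P\psi)(x).$$
Hence $\|R\|_{L^2(\mathbb X)}\ge c\Delta t\,h^{s+1}$. We apply (7) with $t=\tau-1$ and use (25) and (11). This gives
$$h^{n/2}\|r(x,0)\|\ge\Delta t\,\big(ch^{s+1}-Ch^{\tau-1+\sigma}\big)\ge c'\Delta t\,h^{s+1}.$$
Since $\|x\|\le Ch$ and $h^{-n/2}\asymp\sqrt d$, the lower bound in (6) follows. ∎
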